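# The Tree Conjecture Holds up to a Constant Number of Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network creation game, each of $n$ agents buys edges at price $\alpha$ and also pays the sum of its distances to the other agents. The *tree conjecture* asserts that every Nash equilibrium is a tree when $\alpha>n$. Dippel and Vetta proved it for $\alpha>2n$. We show that for every $\alpha\ge n$, at most an absolute constant number of the edges of an equilibrium lie on cycles. This proves the biconnected component conjecture of Àlvarez and Messegué, and it reduces the tree conjecture to a finite, though impractically large, computation. The method also works below $\alpha=n$, where equilibria with cycles exist. There is a (very small) absolute constant $\varepsilon>0$ such that, for all $\alpha\ge(1-\varepsilon)n$, only $O(\max\{1,n-\alpha\})$ edges lie on cycles and the price of anarchy is constant.

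## 1 Introduction

A network built by selfish agents has redundant edges only if somebody finds them worth their price. The network creation game of Fabrikant et al. [9] is the standard model for asking when this happens and what it costs. In this game, the existing arguments for both questions lose their force as the price of an edge falls towards the number of agents. This paper describes the equilibria at that critical price and on both sides of it.

### 1.1 The Network Creation Game

There are $n$ agents, who form the vertex set $V$. Each $v\in V$ buys a set $E_v$ of incident edges, at price $\alpha$ each. Every agent may use all edges of the resulting undirected graph $G$, and the cost to $v$ is
$$\alpha|E_v|+\sum_{u\in V}d_G(v,u).$$
We call $G$ a *Nash equilibrium graph* if no agent can lower its cost by changing its own purchases. Such a graph is connected, and none of its edges is bought twice. The *price of anarchy* is the worst ratio of the total cost of an equilibrium to the minimum total cost.

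### 1.2 The Tree Conjecture

Fabrikant et al. [9] showed that an equilibrium tree costs at most five times the optimum, and conjectured that equilibria are trees once $\alpha$ exceeds a constant. Albers et al. [1] refuted this. Mamageishvili et al. [10] later found equilibria with cycles at $\alpha=n-3$. The surviving *tree conjecture* says that every equilibrium is a tree when $\alpha>n$.

The threshold above which this is known has fallen from $12n\lceil\log n\rceil$ [1] through $273n$ [11], $65n$ [10], $17n$ [3], $4n-13$ [5] and $3n-3$ [7] to the bound $2n$ of Dippel and Vetta [8].

Àlvarez and Messegué [4, Conjecture 1] proposed an intermediate *biconnected component conjecture*: for $\alpha>n$, every biconnected component of an equilibrium has bounded size. They proved it for $\alpha>(1+\delta)n$, with a bound depending on $\delta>0$, and deduced a constant price of anarchy there. Their estimate divides by $\alpha-n$, so it does not reach the critical price.

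In the other direction, Alimi et al. [2] recently showed that the price of anarchy is unbounded for suitable $\alpha=o(n)$. Schlegel [12] had asked what happens at $\alpha=cn$ for fixed $c$. This is recorded in [2] as open for all $0<c\le1$.

### 1.3 Our Contribution

A *biconnected component* will always have at least three vertices. A vertex of a biconnected component $H$ is a *relay* if it has degree two in $H$ and buys both of these edges. Throughout, $\varepsilon=10^{-35}$ and $C$ is a sufficiently large absolute constant.

**Theorem 1.** *If $\alpha\ge(1-\varepsilon)n$, then a Nash equilibrium graph has at most $C$ biconnected components, and each has at most $C$ vertices that are not relays.*

This has three consequences. The first is the tree conjecture with a constant additive error, which includes the biconnected component conjecture.

**Theorem 2.** *If $\alpha\ge(1-\varepsilon)n$, then at most $C\max\{1,n-\alpha\}$ edges of a Nash equilibrium graph lie on cycles. In particular, for $\alpha\ge n$ there are at most $C$ such edges.*

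The linear dependence on $n-\alpha$ is necessary (Remark 20). The second consequence answers Schlegel's question for $1-\varepsilon\le c\le1$, a range that the tree conjecture itself would not cover.

**Theorem 3.** *For $\alpha\ge(1-\varepsilon)n$, the price of anarchy is at most $C$.*

The third is that only finitely many cases of the tree conjecture remain.

**Theorem 4.** *If the tree conjecture holds for all $n\le2^{10^{690}}$, then it holds for all $n$.*

We do not settle the tree conjecture itself, and we have not optimised any constant.

Our starting point is a deviation from earlier work [4, 8]: a vertex sells two edges and buys one edge to a central vertex. Near $\alpha=n$ this need not be profitable, but it almost breaks even, and we exploit the near equality. In a large component it forces almost every vertex that buys two edges to be a relay. Moreover, each neighbour of such a relay is two steps closer than the other to about half of the agents. We call these vertices *forks*. Up to parallel copies, the forks join the other vertices into a forest. We then exclude several local configurations, and a discharging argument shows that a large forest cannot avoid them.

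### 1.4 Overview of Paper

Section 2 restates the game on one weighted biconnected component and studies the value of an edge to its buyer. Section 3 uses three deviations to find the forks and their forest, and then makes five observations about the neighbours of forks. Section 4 contains the counting argument and the proofs of the theorems. Section 5 concludes.

## 2 Preliminaries

By [8], every equilibrium is a tree when $\alpha>2n$. So we assume that $\beta:=\alpha/n$ lies in $[1-\varepsilon,2]$. We fix the constants
$$\theta=10^{-17},\qquad \eta=10^{-16},\qquad \tau=10^{-3},\qquad k_0=10^{10}.$$

### 2.1 Biconnected Components

Fix a biconnected component $H$ of a Nash equilibrium graph $G$. Unless stated otherwise, vertices, edges, degrees and distances refer to $H$. We write $u\to v$ if $u$ buys $uv$. Then $v$ is the *head* of the edge and $u$ is an *in-neighbour* of $v$. Let $L$ be the diameter of $H$, let $M=12L$, and let $N$ be the number of vertices that are not relays.

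Each agent of $G$ has a unique nearest vertex in $H$, called its *gate*. Let $t$ be the gate of a uniformly random agent. All probabilities refer to $t$, and $\mathbb E[X;A]$ means $\mathbb E[X\mathbf 1_A]$. Put
$$w(v)=\Pr(t=v),\qquad d_v=d(v,t),\qquad D(v)=\mathbb E\,d_v .$$
Let $r$ minimise $D$. A vertex $v$ is *light* if $w(v)<\eta/M$, and *heavy* otherwise. A neighbour $y$ of $v$ is *below* $v$ if $d_y<d_v$, and *above* $v$ if $d_y>d_v$. A *geodesic* from $v$ is a shortest path from $v$ to $t$.

Suppose that $u$ sells a set $F$ of its edges and buys edges to a set $Y$ of vertices. Let $d'_u$ be its new distance to $t$. The equilibrium condition gives
$$\mathbb E[d'_u-d_u]\ \ge\ \beta(|F|-|Y|).\tag{1}$$
This remains true if $Y$ contains $u$ or a vertex still adjacent to $u$, since no purchase is then needed. We say that $u$ *trades $v$ for $y$* when $F=\{uv\}$ and $Y=\{y\}$.

We will often use the following fact. If $x\ne u$ and $d_x\le d_u$, then every geodesic from $x$ avoids $u$, and so survives any deviation by $u$.

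### 2.2 The Value of an Edge

For an edge $e$ given by $u\to v$, let $\delta_e=d_{H-e}(u,t)-d_u$ and $K_e=\{\delta_e>0\}$. Thus $K_e$ is the event that $v$ is the only neighbour below $u$. By (1),
$$\mathbb E\,\delta_e\ge\beta.\tag{2}$$
If $u$ trades $v$ for any vertex, its distance rises by at most $\delta_e$.

The next lemma extends the swap that Dippel and Vetta [8] use at vertices of degree two.

**Lemma 5.** *If $u\to v$ and $y\neq u$ is a neighbour of $v$, then*
$$\Pr(d_y<d_v<d_u)\le\Pr(K_{uv},\ y\text{ above }v).$$

*Proof.* Let $u$ trade $v$ for $y$. Its distance falls on the event on the left, and does not rise outside $K_{uv}$. On $K_{uv}$ it rises by at most one, using the path $u,y,v$, and does not rise if $d_y\le d_v$. Now apply (1). ∎

**Lemma 6.**

(a) *If $F$ is a set of at most three edges at $u$, then any two vertices other than $u$ are within distance $M$ in $H-F$.*

(b) *Every edge $e$ has $\Pr(K_e)\ge 1/(2M)$, and no vertex buys more than $2M$ edges.*

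(c) *Every vertex of degree two that is not a relay is heavy.*

*Proof.* A breadth-first tree of $H$ has diameter at most $2L$, and deleting $F$ splits it into at most four subtrees. A shortest path in $H-F$ has at most $2L+1$ vertices in each of them. So every component of $H-F$ has diameter at most $M$. As $H$ is biconnected, this proves (a), and also that $\delta_e\le M$.

Part (b) follows from (2), because the events $K_e$ for the edges of one buyer are disjoint.

For (c), let $u\to v$ and let $y$ be the other neighbour of $v$. On $K_{uv}$, either $t=v$ or $y$ is below $v$. Lemma 5 therefore gives $\Pr(K_{uv})\le2w(v)$, so $w(v)\ge1/(4M)$. ∎

### 2.3 Long Detours

We next show that few edges derive their value from very long detours. We need the ball-growing argument of Demaine et al. [6], which was adapted to biconnected components in [4].

**Lemma 7.** *If $k_0\le k\le L$, then every ball of radius $k$ contains at least $k^4$ non-relays.*

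*Proof.* Let $\nu(s)$ be the least number of non-relays in a ball of radius $s$. Relays are pairwise non-adjacent, so $\nu(1)\ge1$. We claim that $\nu(5s)\ge s\,\nu(s)/4$ for every integer $1\le s\le L/25$.

Fix $v$, and take $u$ with $d(u,v)\ge L/2$. By buying $uv$, the vertex $u$ gains at least $L/2-6s-1>4$ whenever $d_v\le3s$. As $\beta\le2$, it follows that $\Pr(d_v>3s)\ge1/2$.

Let $Y$ be a maximal set of vertices at distance $3s+1$ from $v$ whose pairwise distances exceed $2s$. By buying edges to $Y$, the vertex $v$ gains at least $s$ whenever $d_v>3s$. Hence $|Y|\ge s/4$. The balls of radius $s$ around the vertices of $Y$ are disjoint and lie within distance $5s$ of $v$. This proves the claim.

Now let $5^m\le k<5^{m+1}$, so that $m\ge14$. The claim for $s=5,5^2,\dots,5^{m-2}$ gives
$$\nu(k)\ge5^{(m-2)(m-3)/2}\ge5^{4(m+1)}\ge k^4. \qquad ∎$$

Call an edge $e$ *tame* if $\mathbb E[\delta_e;\delta_e>4k_0]\le\tau$, and *wild* otherwise. Since $40k_0\eta<\tau$,
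$$\mathbb E[\delta_e;A]\le2\tau\qquad\text{if $e$ is tame and }\Pr(A)\le10\eta.\tag{3}$$

**Lemma 8.** *At most $10^{-15}N$ edges are wild.*

*Proof.* Fix $t$ and an integer $k\ge k_0$. Let $e$ be an edge $x\to y$ with $\delta_e>4k$, and let $R$ be the set of vertices all of whose geodesics use $e$. Every vertex within distance $2k$ of $x$ in $H-e$ belongs to $R$. Otherwise $x$ would have a route of length at most $d_x+4k$ avoiding $e$.

Let $v$ be the vertex $k$ steps along a shortest path from $x$ to $t$ in $H-e$. Since $v\in R$, we have $d(v,x)=k$ and $d(v,y)=k+1$. In particular $k\le L$. Moreover, the ball $B_e$ of radius $k$ around $v$ lies within distance $2k$ of $x$ in $H-e$.

So if $u\in B_e$, then $e$ is among the first $2k+1$ edges of every geodesic from $u$. Each vertex therefore lies in at most $3k$ of the balls $B_e$. By Lemma 7, at most $3N/k^3$ edges have $\delta_e>4k$.

Summing over $k=2^ik_0$ for $i\ge0$, we obtain
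$$\sum_e\delta_e\mathbf 1_{\{\delta_e>4k_0\}}\le\sum_k8k\cdot\frac{3N}{k^3}=\frac{32N}{k_0^2}.$$
Take expectations and divide by $\tau$. ∎

## 3 Deviation Strategies for Buyers of Two Edges

A *double* is a vertex that buys at least two edges. Section 3.1 determines the structure of all but a few doubles. Section 3.2 derives the consequences for their neighbours.

### 3.1 Three Deviation Strategies

A double can replace two edges by one, replace two edges by any other two, or copy the purchases of another double. To measure the error in the first two deviations, put
$$\lambda(u,x)=M\cdot\Pr(u\text{ lies on every geodesic from }x).$$
These events are essentially the $A$-sets of [4]. Note that $\lambda(u,u)=M$ and $\lambda(u,x)\ge Mw(u)$. A geodesic has at most $L+1$ vertices, so
$$\sum_u\lambda(u,x)\le M^2\qquad\text{for every }x.\tag{4}$$
Let $I_u$ be the event that some in-neighbour of $u$ is below $u$.

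**Lemma 9.** *For every double $u$ and all vertices $x,x'$,*
$$D(u)+\mathbb E[(1+d_x-d_u)^+;I_u]\le D(x)+\varepsilon+\lambda(u,x),\tag{5}$$
$$D(u)\le1+\mathbb E\min(d_x,d_{x'})+\lambda(u,x)+\lambda(u,x').\tag{6}$$
*If $u$ buys at least three edges, then $\lambda(u,r)\ge1/2$.*

*Proof.* Each assertion is trivial if it involves $\lambda(u,u)$. So suppose that $u$ sells two or three edges and buys an edge to some $x\neq u$. By Lemma 6(a), we have $d'_u\le1+d_x$, except that $M$ must be added when $u$ lies on every geodesic from $x$. On $I_u$ we also have $d'_u\le d_u$.

Now apply (1). Selling two edges and buying $ux$ gives (5). Selling two and buying $ux,ux'$ gives (6). Selling three and buying $ur$ gives $2\beta\le1+\lambda(u,r)$. ∎

**Lemma 10.** *There is a set $\mathcal U$ of doubles, omitting at most $3M^2/\theta^2$ doubles, such that every $u\in\mathcal U$ has the following properties.*

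(a) *It buys exactly two edges $ua,ub$, and $D(a),D(b)\le D(r)+\eta$.*

(b) $\Pr(I_u)\le\eta$.

(c) *$\Pr(|d_a-d_b|\ne2)\le\eta$. Each of the events $d_a-d_b=2$ and $d_a-d_b=-2$ has probability within $\eta$ of $1/2$.*

*Moreover, if $\mathcal U\ne\emptyset$, then $\mathbb E\min(d_x,d_{x'})\ge D(r)-1-\eta$ for all $x,x'$.*

*Proof.* If there are at most $2M^2/\theta$ doubles, take $\mathcal U=\emptyset$. Otherwise, for any $x,x'$, inequality (4) provides a double $u$ with $\lambda(u,x)+\lambda(u,x')\le\theta$. Then (6) gives the last assertion.

Discard the doubles with $\lambda(u,r)>\theta/2$. By (4) there are at most $2M^2/\theta$ of them. By Lemma 9, each remaining double $u$ buys exactly two edges and has $D(u)\le D(r)+\theta$. It also has $w(u)\le\theta$.

Let $X$ be the set of remaining doubles with $\Pr(I_u)>\theta$. For $u,v\in X$, add (5) for the pairs $(u,v)$ and $(v,u)$. Since $(1+s)^++(1-s)^+\ge2$ for every $s$,
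$$2\Pr(I_u\cap I_v)\le2\varepsilon+\lambda(u,v)+\lambda(v,u).$$
If $X\ne\emptyset$, average this over all ordered pairs. The Cauchy–Schwarz inequality and (4) give $\theta^2\le\varepsilon+M^2/|X|$. Hence $|X|\le2M^2/\theta^2$. Discard $X$ as well, and let $\mathcal U$ be what remains. Then (b) holds.

Let $u\in\mathcal U$ buy $ua,ub$, and put $\kappa=d_a+d_b-2d_u$. Then $\kappa\le2$ and $\mathbb E\kappa\ge-2\theta$. The event $A=I_u\cup\{t=u\}$ has probability at most $2\theta$. Outside $A$, one of $a,b$ is below $u$. There $\kappa\le0$, with equality exactly when $|d_a-d_b|=2$. It follows that
$$\mathbb E\kappa\le4\theta\qquad\text{and}\qquad\Pr(\kappa<0,\ A^c)\le6\theta .$$
The first bound gives $D(a)+D(b)\le2D(r)+6\theta$, and hence (a). The second gives $\Pr(|d_a-d_b|\ne2)\le8\theta\le\eta$. The rest of (c) follows because $|\mathbb E(d_a-d_b)|\le\eta$. ∎

We now show that members of $\mathcal U$ rarely have in-neighbours.

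**Lemma 11.** *If $p\to u$ and $u\in\mathcal U$, then $pu$ is wild or $p$ is a double outside $\mathcal U$.*

*Proof.* If $p\in\mathcal U$, then Lemma 10(c) puts $p$ below $u$ with probability at least $1/2-\eta$. This contradicts Lemma 10(b). So we may assume that $p$ buys only $pu$. It then has an in-neighbour $q\ne u$.

Let $u$ buy $ua,ub$. The event $A=\{|d_a-d_b|=2,\ d_p\ge d_u\}$ has probability at least $1-2\eta$. Consider the two deviations in which $q$ trades $p$ for $a$ and for $b$. Let $\Delta$ be the sum of the two changes in $d_q$.

Outside $K_{qp}$ neither change is positive. On $K_{qp}$ each is at most $2$, since $q$ still reaches $p$ in three steps.

On $A\cap(K_{qp}\cup K_{pu})$ we have $d_q\ge d_u+1$, and the two new distances are at most $d_u$ and $d_u+2$ in some order. So $\Delta\le0$ throughout $A$. On $A\cap K_{pu}$ we even have $\Delta\le-1$, because there either $K_{qp}$ fails or $d_q=d_u+2$.

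By (1), $\mathbb E\Delta\ge0$. Hence $\Pr(A\cap K_{pu})\le8\eta$ and $\Pr(K_{pu})\le10\eta$. By (2) and (3), the edge $pu$ is wild. ∎

A *fork* is a member of $\mathcal U$ with no in-neighbour. Thus a fork is a relay. Its two neighbours are its *ends*, and they are not forks. We call a vertex an *end* if it is an end of some fork. An edge is *plain* if its buyer is not a fork. By Lemma 10, every end $x$ satisfies
$$\mathbb E[\min(d_y,d_{y'})-d_x]\ge-1-2\eta\qquad\text{for all vertices }y,y'.\tag{7}$$

The third deviation, copying, organises the forks. A similar deviation is discussed in [2]. If forks exist, choose a fork $z^*$ minimising $D(z^*)+2w(z^*)$. Let $a^*,b^*$ be its ends, and put $\ell(v)=d(z^*,v)$.

Obtain $H'$ from $H$ by keeping only one fork from each class of forks with the same two ends. We keep $z^*$. If there are no forks, then $H'=H$, the vertices $a^*,b^*$ are absent, and the forest below has no edges.

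**Lemma 12.** *There is a rooted forest $T$ on the non-forks with the following properties.*

(a) *If $x$ is the parent of $s$, then $x$ and $s$ are the ends of a fork, and $\ell(s)=\ell(x)+2\ge4$. Moreover, $x$ is the only vertex $v$ with $d(s,v)\le2$ and $\ell(v)\le\ell(x)$.*

(b) *In $H'$, a non-fork $v\notin\{a^*,b^*\}$ has at most one fork that does not lead to a child of $v$. If this* upward fork *exists, its other end has a smaller value of $\ell$. That end is $a^*$ or $b^*$ if $v$ is a root, and is the parent of $v$ otherwise.*

*Proof.* Let $z\ne z^*$ be a fork, so $\ell(z)\ge2$. Suppose that every vertex other than $z$ has a shortest path to $z^*$ avoiding $z$. Let $z$ sell both its edges and buy edges to $a^*$ and $b^*$. Its new distance is at most $d_{z^*}$ if $t\notin\{z,z^*\}$, is $2$ if $t=z^*$, and is $0$ if $t=z$. Hence
$$D(z)\le D(z^*)+2w(z^*)-\ell(z)w(z)\le D(z)+(2-\ell(z))w(z),$$
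and so $\ell(z)=2$.

Consequently, a fork $z$ with $\ell(z)\ge3$ has ends $x,s$ with $\ell(x)=\ell(z)-1$ and $\ell(s)=\ell(z)+1$, and it lies on every shortest path from $s$ to $z^*$. Make $x$ the parent of $s$. The vertex $s$ determines $z$, so this defines a forest satisfying (a).

Now let $v\notin\{a^*,b^*\}$. A fork at $v$ that leads to neither a child nor the parent has $\ell=2$. Its other end is therefore $a^*$ or $b^*$. In this case $\ell(v)\le3$, so $v$ is a root. Finally, $v$ cannot have forks to both $a^*$ and $b^*$. Otherwise Lemma 10(c) would give three integers $d_v,d_{a^*},d_{b^*}$ whose pairwise differences are all $\pm2$. ∎

### 3.2 Observations on the Ends of Forks

Given an end $x$ and a fork $z$ with ends $x,a$, write
$$Z^+=\{d_a=d_x+2\},\qquad Z^-=\{d_a=d_x-2\}.$$
The fork $z$ is above $x$ on $Z^+$ and below $x$ on $Z^-$. The first observation says that an edge bought by an end is needed for at most about a quarter of the agents.

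**Observation 13.** *For every neighbour $y$ of $x$,*
$$\Pr(Z^+,\ y\text{ below }x)\le\Pr(Z^+,\ y\text{ above }x)+5\eta ,$$
*and the left side is at most $1/4+3\eta$. If $x\to y$, then $\Pr(K_{xy})\le1/4+4\eta$.*

*Proof.* The quantity $\min(d_y,d_a)-d_x$ equals $d_y-d_x$ on $Z^+$, equals $-2$ on $Z^-$, and is at most $1$ elsewhere. So (7) and Lemma 10(c) give $\mathbb E[d_y-d_x;Z^+]\ge-5\eta$, which is the first assertion. The second follows from $\Pr(Z^+)\le1/2+\eta$. The third follows because $K_{xy}$ is disjoint from $Z^-$. ∎

Suppose that $x$ is a light end of degree at most three in $H'$. Then
$$\Pr(\text{no neighbour of $x$ in $H'$ is below }x)\le4\eta.\tag{8}$$
Indeed, if a deleted fork other than $t$ is below $x$, then so is the retained fork of its class. So the event in (8) requires that $t=x$, or that $t$ is a deleted fork in one of at most three classes. By Lemma 10(c), each class has total weight at most $\eta$.

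**Observation 14.** *A light end $x$ has degree at least three in $H'$. If its neighbours in $H'$ are exactly $z,y,y'$, where $z$ is a fork, then*
$$\Pr(Z^+,\ y\text{ below }x)\ge\tfrac14-8\eta,\qquad \Pr(Z^+,\ y\text{ above }x,\ y'\text{ below }x)\ge\tfrac14-17\eta .$$

*Proof.* Suppose the degree is at most three. By (8), with probability at least $1/2-5\eta$, the event $Z^+$ holds and a neighbour in $H'$ other than $z$ is below $x$. By Observation 13, each neighbour accounts for at most $1/4+3\eta$ of this. So there are two such neighbours, and each accounts for at least $1/4-8\eta$.

Observation 13 now gives $\Pr(Z^+,\ y\text{ above }x)\ge1/4-13\eta$. Apply (8) once more. ∎

Next, a plain edge entering an end of degree three cannot be bought by another end. Often the same is true one step further back.

**Observation 15.** *Let $x$ be a light end of degree three in $H'$, and let $q\to x$ be plain.*

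(a) *The vertex $q$ is not an end.*

(b) *If $q$ is light and its only other edges are $p\to q$ and $p'\to q$, then neither $p$ nor $p'$ is an end.*

*Proof.* Let the neighbours of $x$ in $H'$ be $q,z,y$, where $z$ is a fork with other end $a$. Put $K=K_{qx}$.

By Observation 14, $\Pr(d_y<d_x<d_q)\ge1/4-17\eta$. Lemma 5 gives the same lower bound for $\Pr(K,\ y\text{ above }x)$. By (8), and then by Lemma 5 applied to $z$,
$$\Pr(K,\ z\text{ below }x)\ge\tfrac14-21\eta,\qquad\Pr(K,\ z\text{ above }x)\ge\tfrac14-21\eta.\tag{9}$$
Thus $\Pr(K)\ge1/2-42\eta$, and Observation 13 proves (a).

For (b), suppose that $p$ is an end. Then $K'=K_{pq}$ has probability at most $1/4+4\eta$. Let $B=K'\cap\{x\text{ not below }q\}$. Some neighbour is below $q$ unless $t=q$. So, by Lemma 5,
$$\Pr(B)\le\eta+\Pr(K',\ p'\text{ below }q)\le\eta+\Pr(K',\ p'\text{ above }q)\le2\eta+\Pr(K'\setminus B).$$
Hence $\Pr(B)\le1/8+3\eta$.

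Let $\Delta_y$ and $\Delta_a$ be the changes in $d_p$ when $p$ trades $q$ for $y$ and for $a$, respectively.

- Outside $K'$, neither is positive.
- On $B$, the walks $p,y,x,q$ and $p,a,z,x,q$ give $\Delta_y+\Delta_a\le5$.
- On $K'\setminus B$, stopping these walks at $x$ gives $\Delta_y\le0$ and $\Delta_a\le1$. If $y$ is below $x$, then $\Delta_y\le-2$. If $z$ is below $x$, then $\Delta_a\le-1$. By (8), the sum is positive here with probability at most $4\eta$.

Now consider the disjoint events
$$A_1=K\cap\{z\text{ above }x,\ y\text{ below }x\},\qquad A_2=K\cap Z^- .$$
By (8) and (9), their probabilities are at least $1/4-25\eta$ and $1/4-22\eta$. Both are disjoint from $B$, and on both we have $d_p\ge d_q$.

On $A_1$ we have $d_y=d_q-2$. So $\Delta_y+\Delta_a\le-1$ there, whether or not $K'$ holds. On $A_2$ we have $d_a=d_q-3$, so $\Delta_a\le-2$ and $\Delta_y\le0$. Altogether,
$$\mathbb E[\Delta_y+\Delta_a]\le5\left(\tfrac18+3\eta\right)+4\eta-\left(\tfrac14-25\eta\right)-2\left(\tfrac14-22\eta\right)<0 .$$
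This contradicts (1). ∎

A *trail* is a sequence of distinct vertices $x_0,x_1,x_2,x_3$ such that consecutive vertices are the ends of a fork and $d(x_0,x_3)\ne2$. Given a trail, let $\Omega$ be the event that
$$|d_{x_i}-d_{x_{i-1}}|=2\ \text{ for }i=1,2,3,\qquad\text{and}\qquad|d_{x_3}-d_{x_0}|=2 .$$
The first three conditions hold together with probability at least $1-3\eta$, and then $|d_{x_3}-d_{x_0}|\in\{2,6\}$. Applying (7) at $x_0$ and at $x_3$ gives $\mathbb E|d_{x_3}-d_{x_0}|\le2+4\eta$. Hence $\Pr(\Omega)\ge1-6\eta$.

If $x_0$ buys an edge $e$, then
$$d_{H-e}(x_2,t)=d_{x_2}\quad\text{and}\quad\delta_e\le8\qquad\text{on }\Omega.\tag{10}$$
The equality is clear if $d_{x_2}\le d_{x_0}$. Otherwise $d_{x_2}=d_{x_0}+4$ and $d_{x_3}=d_{x_0}+2$. Then $x_2$ has a geodesic through the fork leading to $x_3$, and this geodesic avoids $x_0$ because $d(x_0,x_3)\ne2$. The bound on $\delta_e$ follows by walking from $x_0$ to $x_2$ through two forks.

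**Observation 16.** *If $x_0,x_1,x_2,x_3$ is a trail and $x_1$ is light with degree three in $H'$, then every edge bought by $x_0$ is wild.*

*Proof.* Suppose that the edge $e$ given by $x_0\to y$ is tame. Split $\Omega$ into events $A_+,A_0,A_-$, on which $d_{x_2}-d_{x_0}$ equals $4,0,-4$ respectively. Observations 13 and 14, applied at $x_1$, give
$$\Pr(A_+)\le\tfrac14+3\eta,\qquad\Pr(A_-)\ge\tfrac14-14\eta .$$
Put $p_+=\Pr(A_+,\ y\text{ below }x_0)$ and $p_0=\Pr(A_0,\ y\text{ below }x_0)$. Apply (7) at $x_0$ to the pair $y,x_2$:
$$-1-2\eta\le-4\Pr(A_-)+\Pr(A_+)-2p_+-p_0+6\eta .$$
Thus $2p_++p_0\le1/4+67\eta$.

Now let $x_0$ trade $y$ for $x_2$. By (10), its distance changes by at most $5,1,-3$ on $A_+,A_0,A_-$ respectively. It can rise only if $y$ is below $x_0$. By (3), the complement of $\Omega$ contributes at most $2\tau$. The expected change is therefore at most
$$5p_++p_0-3\Pr(A_-)+2\tau\le\tfrac52\left(\tfrac14+67\eta\right)-\tfrac34+42\eta+2\tau<0 ,$$
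contradicting (1). ∎

The last observation excludes long directed chains of ends.

**Observation 17.** *There is no walk $c_0\to c_1\to\dots\to c_5$ of tame edges in which each of $c_0,\dots,c_4$ is the first vertex of a trail.*

*Proof.* Suppose there is such a walk. Let $e_i=c_ic_{i+1}$ and $\delta_i=\delta_{e_i}$, and put $P_i(k)=\Pr(\delta_i\ge k)$. Observation 13 gives $P_i(1)\le1/4+4\eta$. No $e_i$ lies on a cycle of length at most four, since otherwise $\delta_i\le2$ always, contrary to (2).

For $1\le i\le4$ we have the following implications.

(i) If $\delta_i\ge1$, then $c_{i+1}$ is below $c_i$ and $c_{i-1}$ is not.

(ii) If $\delta_i\ge2$, then $c_{i-1}$ is above $c_i$. Otherwise a route through $c_{i-1}$ gives $\delta_i\le1$.

(iii) If $\delta_i\ge3$, then $\delta_{i-1}\ge1$. Otherwise a second neighbour below $c_{i-1}$ gives $\delta_i\le2$.

(iv) If $\delta_i\ge5$, then $\delta_{i-1}\ge3$. Otherwise $H-e_{i-1}$ has a path from $c_{i-1}$ to $t$ of length at most $d_{c_i}+3$. If this path avoids $c_i$, then $\delta_i\le4$. If it does not, then it reaches $c_i$ within three steps, and $e_{i-1}$ lies on a cycle of length at most four.

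By (i)–(iii) and Lemma 5, we have $P_i(2)\le P_{i-1}(1)-P_i(3)$. Hence, for $1\le i\le4$,
$$\mathbb E\min(\delta_i,3)\le\tfrac12+8\eta,\qquad P_i(4)\le P_i(3)\le\tfrac18+2\eta .$$
By (2), (3) and (10),
$$\beta\le\mathbb E\min(\delta_i,8)+2\tau\le\tfrac58+10\eta+4P_i(5)+2\tau .$$
Therefore $P_i(5)\ge3/32-\tau$.

Let $c_1$ trade $c_2$ for $c_5$, and let $\Delta$ be the change in its distance. It may follow the walk $c_1,c_5,c_4,c_3,c_2$, so $\Delta\le\min(\delta_1,3)$. If $\delta_2\ge5$, then $\delta_1\ge3$, and leaving the walk at $c_3$ gives $\Delta\le1$. Thus
$$\Delta\le S:=\min(\delta_1,3)-2\cdot\mathbf 1_{\{\delta_2\ge5\}} .$$
Note that $S\ge0$ always, and that $S\ge1$ if $\delta_1\ge1$. We can improve this bound in three cases.

- If $\delta_3\ge5$, then $\delta_2\ge3$ and $\delta_1\ge1$. So $d_{c_4}=d_{c_1}-3$, and $\Delta\le-1\le S-2$.
- If $\delta_4\ge5$, then $\delta_3\ge3$ and $\delta_2\ge1$. So $d_{c_5}=d_{c_2}-3\le d_{c_1}-3$, and $\Delta\le-2\le S-2$.
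- If both hold, then $d_{c_5}=d_{c_1}-4$, and $\Delta\le-3\le S-4$.

Consequently,
$$\mathbb E\Delta\le\mathbb E\min(\delta_1,3)-2\sum_{i=2}^4P_i(5)\le\tfrac12+8\eta-\tfrac9{16}+6\tau<0 ,$$
contradicting (1). ∎

## 4 The Tree Conjecture Holds up to a Constant Number of Edges

We now combine the observations in two lemmas. The first distributes a small total charge, and the second uses that charge to count the vertices.

A non-fork is *special* if it is a double, is heavy, buys a wild edge, or is one of $a^*,b^*$. The other non-forks are *ordinary*. A *sink* is a vertex that buys no edge. Two kinds of ordinary end need names.

- An *elbow* buys one edge, and its other neighbours in $H'$ are exactly two forks.
- A *link* buys one edge and has degree four in $H'$.

Let $m(v)$ be the number of plain edges with head $v$. A link has $m(v)\le2$.

Give each plain edge a *fee*, as follows.

- The fee is $5/2$ if the head is an ordinary end of degree three in $H'$.
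- The fee is $3/2$ if the head is an ordinary vertex of degree three that buys an edge of fee $5/2$.
- Otherwise the fee is $1$.

By Observation 15, the first two cases are exclusive, and every edge bought by an end has fee $1$.

A special vertex that buys $k$ edges starts with charge $3k+3$. Every other vertex starts with charge zero. Let $\Gamma$ be the total charge. We move charge by three rules.

1. The buyer of each plain edge pays the fee to its head.
2. Each child in $T$ pays $1$ to its parent.
3. An elbow with exactly one child receives a further $1$. The child pays if it is a sink or is special. Otherwise the parent of the elbow pays.

We must check that the parent in Rule 3 exists. Let $x$ be an elbow whose only child $s$ is ordinary and buys an edge. Let $b$ be the other end of the upward fork of $x$. By Observation 16, no trail begins with $s,x,b$. But by Lemma 12, such a trail would exist in each of the following cases:

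- $b$ is one of $a^*,b^*$, when we continue to the other one;
- $b$ has an upward fork, when we continue to its other end;
- $b$ has a second child, when we continue to that child.

So $b$ is the parent of $x$, and it is a root with exactly one fork in $H'$.

Write $\operatorname{ch}(v)$ for the final charge of $v$.

**Lemma 18.** *Every non-fork $v$ has $\operatorname{ch}(v)\ge0$. Moreover:*

(a) *If $v$ is not a link, then $m(v)\le6\operatorname{ch}(v)$.*

(b) *The vertex $v$ has at most $\operatorname{ch}(v)+2$ children.*

(c) *We have $\operatorname{ch}(v)\ge1$ if $v$ is both a root and an end, or if $v$ is a sink that pays nothing under Rule 3.*

*Proof.* A special vertex pays at most $5/2$ for each edge it buys, and at most $2$ under Rules 2 and 3. All the assertions follow for it. So let $v$ be ordinary, and put $m=m(v)$.

*Case 1: $v$ is not an end.* Only Rule 1 applies, and $v$ has degree at least three by Lemma 6(c). If $v$ is a sink, then $\operatorname{ch}(v)\ge m\ge3$. Otherwise $m\ge2$, and there are three possibilities.

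- If $v$ pays at most $3/2$, then $\operatorname{ch}(v)\ge m-3/2\ge m/4$.
- If it pays $5/2$ and $m\ge3$, then $\operatorname{ch}(v)\ge m-5/2\ge m/6$.
- If it pays $5/2$ and $m=2$, then it receives $3$, so $\operatorname{ch}(v)=1/2$.

In the remaining cases $v$ is an end. It pays at most $2$ in total, which gives (b). Let $g$ be its degree in $H'$, and let $j$ be its number of forks in $H'$. Observation 14 gives $g\ge3$.

Consider the net income of $v$ from Rule 2, less any payment it makes as a parent under Rule 3. By Lemma 12 and the check above, this is at least $j-2$. If $v$ is a root, it is at least $j-1$.

*Case 2: $v$ is an end and a sink.* Before any payment as a child under Rule 3, its charge is at least $m+j-2=g-2\ge1$. This gives (c). After that payment, its charge is at least $g-3\ge g/4$ if $g\ge4$. If $g=3$, it is at least $5m/2+j-3=3m/2$.

*Case 3: $v$ is an end that buys one edge.* Now $\operatorname{ch}(v)\ge m-1+j-2=g-4$, with $1$ more if $v$ is a root. This settles $g\ge5$, where $g-4\ge g/5$. It also settles $g=4$, where $v$ is a link.

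If $g=3$ and $m=1$, then the incoming fee is $5/2$. So $\operatorname{ch}(v)\ge1/2$, again with $1$ more for a root.

Otherwise $v$ is an elbow. If it has two children, its charge is at least $1$. If it has one child, then Rule 3 brings its charge to at least $0$, or to at least $1$ if it is a root. ∎

**Lemma 19.** *We have $L\le10^{43}$ and $N\le10^{172}$.*

*Proof.* We first show that $N\le2000\,\Gamma$. By Lemma 18(c), at most $\Gamma$ ends are roots. By Lemma 18(b), at most $3\Gamma$ vertices have depth one in $T$, and at most $7\Gamma$ have depth two.

Let $Q$ be the set of links of depth at least three. At most $11\Gamma$ links lie outside $Q$. By Lemma 18(a), the number of plain edges with head outside $Q$ is therefore at most
$$6\Gamma+2\cdot11\Gamma=28\Gamma .$$

Each vertex of $Q$ buys a tame edge, and forms a trail with its three nearest ancestors. By Observation 17, the directed walk from any vertex of $Q$ leaves $Q$ within four steps. Each vertex of $Q$ is the head of at most two plain edges. Hence
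$$|Q|\le(1+2+4+8)\cdot28\Gamma=420\Gamma ,$$
and there are at most $28\Gamma+2|Q|\le868\Gamma$ plain edges in total.

So at most $868\Gamma$ non-forks buy an edge, and in particular there are at most $868\Gamma$ elbows. By Lemma 18(c) there are at most $869\Gamma$ sinks. Every fork is a relay, so $N\le2000\,\Gamma$.

Next we bound $\Gamma$. Let $W_1$ be the number of edges bought by doubles outside $\mathcal U$, let $W_2$ be the number of wild edges, and let $W_3$ be the number of heavy vertices plus two. Lemmas 6, 8 and 10 give
$$W_1\le6M^3/\theta^2,\qquad W_2\le10^{-15}N,\qquad W_3\le M/\eta+2 .$$
By Lemma 11, at most $W_1+W_2$ members of $\mathcal U$ are not forks. At most $W_2+W_3$ special vertices are not doubles. Therefore
$$\Gamma\le6W_1+9(W_1+W_2)+6(W_2+W_3)\le15\left(10^{-15}N+2\cdot10^{38}L^3\right).$$

Together, the two bounds give $N\le10^{43}L^3$. If $L\ge k_0$, then Lemma 7 gives $N\ge L^4$. So in either case $L\le10^{43}$, and hence $N\le10^{172}$. ∎

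It remains to pass from one component to the whole graph. Put $L_0=10^{43}$.

*Proof of Theorem 1.* Lemma 19 bounds the number of non-relays in each component. To bound the number of components, we first show that
$$\operatorname{diam}(G)\le L_0+10\qquad\text{when }(1-\varepsilon)n\le\alpha\le2n.\tag{11}$$
A comparison of this kind appears in [4].

Suppose that a shortest path $v_0,\dots,v_k$ has $k>L_0+10$. The subpath from $v_5$ to $v_{k-5}$ cannot lie in one biconnected component. So some $v_i$ with $6\le i\le k-6$ separates $v_0$ from $v_k$. By symmetry, assume that the component of $G-v_i$ containing $v_0$ has at most $n/2$ vertices. Then $v_0$ saves at least $5n/2>\alpha$ by buying $v_0v_i$. This proves (11).

Now fix an agent $\rho$, and let $h$ be its gate in a biconnected component $H$. Some edge $e$ of $H$ lies outside a shortest path tree of $H$ rooted at $h$. The event $K_e$ fails when $t=h$. By Lemma 6(b), at least $n/(24L_0)$ agents therefore have a gate other than $h$.

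Every path from such an agent to $\rho$ uses an edge of $H$. So each agent is counted for at most $\operatorname{diam}(G)$ components. There are thus at most $24L_0(L_0+10)$ components. ∎

*Proof of Theorem 2.* Suppose that $k\ge2$ relays of $H$ have the same neighbours $a,b$, and let $z$ be one of them. Then $\delta_{za},\delta_{zb}\le2$. The events $K_{za}$ and $K_{zb}$ are disjoint, and both fail when $t$ is one of the $k$ relays. Adding (2) for the two edges gives $2\beta\le2(1-k/n)$. That is, $k\le n-\alpha$.

The neighbours of a relay are non-relays. So $H$ has at most $\binom N2\max\{1,n-\alpha\}$ relays, and at most $\binom N2$ edges that avoid the relays. Now apply Theorem 1. ∎

**Remark 20.** The example of [10] extends to show that the order $n-\alpha$ is attained. Let $k\ge3$ relays each buy edges to two hubs, and let each hub buy edges to $s-1$ leaves of its own, where $s\ge1$. Put $\alpha=2s$. Then $n-\alpha=k$, and $2k$ edges lie on cycles.

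This is an equilibrium. Hubs cannot sell their edges, and each extra edge saves a hub or a leaf at most $2s$. A relay need not consider buying edges to leaves, as explained in the proof of Theorem 4. If it buys just one edge, its distance sum rises by at least $2s$. If it buys two or more, it loses at least $s$ for each hub it omits, and gains at most $1$ for each relay it joins. None of these changes is profitable.

*Proof of Theorem 3.* For $\alpha>2n$, every equilibrium is a tree [8], and so costs at most five times the optimum [9]. Otherwise an equilibrium has $O(n)$ edges by Theorem 2, and bounded diameter by (11). Its total cost is then $O(n^2)$, while the optimum is at least $n(n-1)$. ∎

*Proof of Theorem 4.* Take an equilibrium with $\alpha>n$ that has a biconnected component $H$. By Lemma 19 and the proof of Theorem 2, $H$ has at most $h=10^{345}$ vertices. Let $n_v\ge1$ be the number of agents with gate $v$, and let $X=\{v:n_v=1\}$. The numbers $n_v$ and $\alpha$ satisfy the following finite linear system.

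1. $\alpha>\sum_vn_v$, with $n_v=1$ on $X$ and $n_v\ge1$ elsewhere.
2. For each deviation $(F,Y)$ of a vertex $u$ within $H$ that keeps $H$ connected, with new distances $d'$,
$$\sum_vn_v\big(d'(u,v)-d(u,v)\big)\ge\alpha(|F|-|Y|).$$
3. For each $u\notin X$ and each non-empty $Y\subseteq V(H)$,
$$\sum_vn_v\big(d(u,v)-d(Y,v)\big)^+\le\alpha|Y|.$$

The third condition holds because $u$ has a neighbour outside $H$, and this neighbour would save at least the left side by buying edges to $Y$.

Conversely, every solution with integer $n_v$ gives a counterexample to the tree conjecture. Take $H$ with the same buyers, and let each $v$ buy edges to $n_v-1$ new leaves. These edges cannot be sold.

A deviating agent need not buy an edge to a leaf attached to another vertex $v$. If the agent is adjacent to $v$ after the deviation, that edge saves only $1<\alpha$. If it is not, an edge to $v$ is at least as good. The remaining deviations are excluded by condition 2 for the vertices of $H$, and by condition 3 for the leaves.

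It remains to find a small solution. Keeping the $n_v$ fixed, raise $\alpha$ to the largest value that condition 2 allows. This preserves the system, and the new value is $A/q$ for integers $A$ and $1\le q\le h$. Fix $q$ and clear denominators, writing the strict inequality as $A\ge q\sum_vn_v+1$. We obtain a feasible integer system in at most $h+1$ variables, with coefficients of absolute value at most $h^2$.

We use the following standard fact [13, Theorem 17.1]. If an integral system $Bx\le b$ in $k$ variables has an integer solution, then it has one with entries of absolute value at most $(k+1)\Delta$. Here $\Delta$ is the largest absolute value of a subdeterminant of $[B\ b]$.

In our case $\Delta\le(h+2)!\,h^{2h+4}$. So there is a counterexample with at most $h(h+2)\Delta\le2^{h^2}$ agents. ∎

## 5 Conclusion

Throughout the range of the tree conjecture, an equilibrium is a tree apart from a constant number of edges. Our constant comes from the special vertices, which we count but do not analyse. A proof of the exact conjecture along these lines would have to control them, beginning with the heavy vertices in components of small diameter.

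The price of anarchy remains constant for a linear range of prices below $n$, although the tree property fails there. It is natural to ask for the infimum of the values $c$ such that it is constant for all $\alpha\ge cn$. Theorem 3 shows that this infimum is strictly less than one.
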